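# A Short Proof of Exact Topology Recovery for Radial Dynamical Systems with Latent Nodes

Claude

*Autonomous unpublished manuscript*

*Abstract*— Talukdar, Deka, Chertkov and Salapaka gave an algorithm that recovers a tree of linear dynamical systems from the spectra of its observed nodes, provided the latent nodes are far from each other and from the leaves. This article gives a short, self-contained proof of their guarantee. The main observation is that hiding a node does not change which pairs of observed nodes disconnect the graph of the inverse power spectral density. True edges can therefore be characterized by following a single path, without enumerating the possible positions of the latent nodes. A sign at low frequency attaches the leaves, and one entrywise formula locates the latent nodes.

## I. INTRODUCTION

Power grids, thermal systems and groups of consensus agents are modeled by graphs whose nodes carry dynamical states. The graph is often unknown and cannot be probed by experiment. It must then be inferred from ambient time series, which may be available at only some of the nodes.

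The fully observed case is well understood. Materassi and Salapaka [2] showed that the inverse power spectral density (PSD) connects only nodes that are at most two hops apart. The spurious two hop links can be removed by a separation test on trees [3], or by a phase test [4]. The underlying graph problem, recovering a tree from its square, goes back to Ross and Harary [5].

Talukdar, Deka, Chertkov and Salapaka [1] extended these tests to trees with latent nodes. Their main result is exact recovery when the latent nodes are at least four hops from each other and at least three hops from every leaf. It consists of Theorems 3.1 and 4.1–4.3 of [1], whose proofs are omitted there. Later articles treat cyclostationary inputs [6] and corrupted measurements [7], and reduce the spacing to three hops. A different approach uses a sparse plus low rank decomposition [8].

In this article we prove all four theorems of [1], under the same numbers, together with the recovery guarantee. Three observations keep the proof short.

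1. We find the zeros of the full inverse PSD *before* eliminating the latent nodes. One scalar formula then replaces the five auxiliary matrices and the five-part lemma of [1].
2. We determine exactly which nodes a given pair separates. This stronger statement is proved by deleting nodes from one path, and it does not require the leaves to be identified first, as they are in [7].
3. We distinguish one hop from two hops by a sign at low frequency. This avoids the exclusion of a measure-zero set of parameters used for the phase test in [6, Theorem 3.3].

The tests themselves are those of [1], [3], [4]. The second observation is inspired by the standard fact that marginalization preserves separation [9, Lemma 2.4.8], and the same marginal graph construction underlies the "perturbed graph" of [7]. The third is a dynamic version of a sign pattern used for static grids in [10]. None of these results is used without proof. We do not treat the more general settings of [6], [7], and have not compared our argument line by line with their proofs of the separation and placement steps.

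Section II fixes the model and Section III computes the inverse PSD. Section IV proves exact recovery, Section V works through an example, and Section VI concludes.

## II. PRELIMINARIES

The model of [1] has $n\ge2$ nodes with dynamics

$$\sum_{r=1}^{l} a_{r,i}\frac{d^r x_i}{dt^r}=\sum_{j\ne i} b_{ij}\,(x_j-x_i)+p_i, \tag{1}$$

where $a_{r,i}\in\mathbb R$ and $b_{ij}\ge0$. The inputs $p_i$ are zero mean, wide sense stationary and mutually uncorrelated. Discretization gives $L(z)X(z)=P(z)$, where

$$L(i,j)=-b_{ij}\quad(i\neq j),\qquad L(i,i)=S_i(z)=\sum_{r=1}^{l}a_{r,i}\,s(z)^r+\sum_{j\ne i}b_{ij}.$$

Here $s(z)$ is the discretized derivative, given for instance by the Euler or bilinear rule. We use only that $s(z)\to0$ as $z\to1$.

All quantities are evaluated at $z=e^{\iota\omega}$, and null sets of frequencies are ignored. As in [1], the system matrix and the input PSD are invertible, and the spectra of the observed nodes are known exactly. Write $w_i=1/\Phi_{p_i}>0$. The PSD of the state is $\Phi_X=L^{-1}\Phi_PL^{-*}$, so its inverse is the positive definite matrix

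$$J=L^*\,\mathrm{diag}(w_1,\dots,w_n)\,L. \tag{2}$$

**Assumption 1:** $b_{ij}>0$ if and only if $b_{ji}>0$.

*Definition 1:* (Topology) The topology is the undirected graph with an edge $i-j$ whenever $b_{ij}>0$. If it is a tree, we denote it by $\mathcal T$ and call (1) a radial linear dynamical system (RLDS).

*Definition 2:* (Close Nodes) Two distinct nodes are close if they are at most two hops apart in the topology.

*Definition 3:* (Separation) In a graph, $sep(c,Z,d)$ means that deleting the nodes of $Z$ leaves no path from $c$ to $d$.

## III. THE INVERSE PSD OF THE OBSERVED NODES

*Lemma 3.1:* If $i\ne j$ are not close, then $J(i,j)=0$. In an RLDS, moreover:

1) if $i,j$ are two hops apart, then $J(i,j)>0$;
2) if $i,j$ are neighbors, then $\operatorname{Re}J(i,j)<0$ for all small $\omega>0$.

*Proof:* By (2), $J(i,j)=\sum_k w_k\overline{L(k,i)}L(k,j)$. A node $k$ contributes only if it is equal or adjacent to each of $i$ and $j$, which proves the first claim. In a tree, nodes two hops apart have a unique middle node $k$, so $J(i,j)=w_kb_{ki}b_{kj}>0$. Neighbors in a tree have no common neighbor, so

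$$J(i,j)=-w_ib_{ij}\overline{S_i}-w_jb_{ji}S_j .$$

As $\omega\to0$, each $S_i$ tends to $\sum_{k\ne i} b_{ik}>0$. Both terms therefore have negative real part for small $\omega$. ∎

Partition the nodes into observed nodes $\mathcal V_o$ and latent nodes $\mathcal V_h$. Let $\Phi_{oo}$ be the PSD of the observed nodes and put $K=\Phi_{oo}^{-1}$.

**Assumption 2:** Distinct latent nodes are at least four hops apart.

---

**Algorithm 1** Link Detection

**Input:** $\Phi_{oo}$. **Output:** a graph $\mathcal T_m$ on $\mathcal V_o$.

1. Join $i\neq j$ whenever $K(i,j)$ is not identically zero.

---

We call the edges of $\mathcal T_m$ *links*. The words *edge*, *neighbor* and *hop* refer to the topology.

*Theorem 3.1:* For any topology satisfying Assumptions 1 and 2, and any observed nodes $i,j$,

$$K(i,j)=J(i,j)-\sum_{u\in\mathcal V_h}\frac{J(i,u)\,J(u,j)}{J(u,u)}. \tag{3}$$

Hence two linked nodes are close to each other or close to a common latent node. In particular, they are at most four hops apart.

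*Proof:* Block inversion gives $K=J_{oo}-J_{oh}J_{hh}^{-1}J_{ho}$. No two latent nodes are close, so $J_{hh}$ is diagonal by Lemma 3.1, and (3) follows. A link requires a nonzero term in (3), so Lemma 3.1 also gives the remaining claims. ∎

As in [1], systems in which the terms of (3) cancel for a close pair are excluded.

**No-cancellation assumption** ([1, Remark 3]): Close observed nodes are linked.

*Remark 1:* Theorems 4.1 and 4.3 of [1] assume that no link of up to four hops goes undetected. We need only the part of that hypothesis stated above. The next lemma supplies the longer links.

From now on, the system is an RLDS satisfying Assumptions 1 and 2 and the no-cancellation assumption.

*Lemma 3.2:* Suppose a latent node $u$ lies on the path of $\mathcal T$ between observed nodes $i$ and $j$. Then $i,j$ are linked if and only if both are close to $u$.

*Proof:* If $i,j$ are close, the path is $i-u-j$ and both conditions hold. Otherwise $J(i,j)=0$. Suppose a latent node $u'$ is close to both $i$ and $j$. Since $u$ lies on the path from $i$ to $u'$ or on the path from $u'$ to $j$, it is within two hops of $u'$, and so $u'=u$. Thus (3) reads $K(i,j)=-J(i,u)J(u,j)/J(u,u)$. By Lemma 3.1, this is nonzero for small $\omega$ if both nodes are close to $u$, and identically zero otherwise. ∎

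## IV. EXACT RECOVERY OF THE RADIAL TOPOLOGY

We first find the edges between observed nodes and then insert the latent nodes. The last assumption of [1] is in force throughout this section.

**Assumption 3:** Every latent node is at least three hops from every leaf.

In particular, all leaves are observed.

### A. Edges between Observed Nodes

*Theorem 4.1:* For distinct observed nodes $a,b,c,d$,

$$sep(c,\{a,b\},d)\text{ holds in }\mathcal T_m\iff a-b\text{ is an edge of the path of }\mathcal T\text{ from }c\text{ to }d. \tag{4}$$

Consequently, observed nodes $a,b$ separate some two other nodes of $\mathcal T_m$ if and only if $a-b$ is an edge of $\mathcal T$ and neither $a$ nor $b$ is a leaf.

*Proof:* Suppose $a-b$ is an edge of the path. Cutting it splits $\mathcal T$ into two sides, one containing $c$ and the other $d$. Outside $\{a,b\}$, nodes on opposite sides are at least three hops apart, so close nodes lie on the same side. This applies to latent nodes too. By Theorem 3.1, every link avoiding $a$ and $b$ therefore stays on one side, and $c$ is separated from $d$.

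Suppose $a-b$ is not an edge of the path. List the nodes of the path in order, and delete $a$ and $b$ if they occur. They were not consecutive, so consecutive nodes of the new list are close. In particular, no two consecutive nodes of the new list are both latent. Now delete the latent nodes. Two consecutive survivors are either close, or both close to a latent node lying between them. They are linked, by the no-cancellation assumption or by Lemma 3.2. The survivors thus form a path of $\mathcal T_m$ from $c$ to $d$ that avoids $a$ and $b$. This proves (4).

If the right side of (4) holds, then $a,b$ are interior nodes of a path and so are not leaves. Conversely, extend an edge $a-b$ between non-leaves to a maximal path. Its ends are leaves, hence observed, and they serve as $c$ and $d$. ∎

*Theorem 4.2:* Let $a$ be a leaf or, more generally, an observed node that is close to no latent node. Let $v$ be linked to $a$. If $\angle K(a,v)\equiv0$, then $v$ is two hops from $a$. Otherwise $v$ is a neighbor of $a$.

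*Proof:* The sum in (3) vanishes, so $K(a,v)=J(a,v)$. By Lemma 3.1, $v$ is close to $a$, and the entry is positive at all frequencies exactly when $v$ is two hops away. ∎

---

**Algorithm 2** Edges between Observed Nodes

**Input:** $\mathcal T_m$ and $K$. **Output:** a graph on $\mathcal V_o$.

1. Keep each link $a-b$ for which $\{a,b\}$ separates two other nodes of $\mathcal T_m$, and mark $a$ and $b$.
2. Also keep each link $a-v$ for which $a$ is unmarked and $\angle K(a,v)\not\equiv0$.

---

### B. Placement of Latent Nodes

Let $\overline{\mathcal T}$ be the forest obtained by deleting the latent nodes from $\mathcal T$. For an observed node $c$, let $N[c]$ consist of $c$ and its observed neighbors.

*Theorem 4.3:* Let $c,e$ lie in different components of $\overline{\mathcal T}$. They have a common latent neighbor if and only if

$$\text{every node of }N[c]\text{ is linked to every node of }N[e]. \tag{5}$$

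*Proof:* Choose a latent node $u$ on the path from $c$ to $e$. It lies on every path of $\mathcal T$ between the two components. By Lemma 3.2, (5) holds exactly when all nodes of $N[c]\cup N[e]$ are close to $u$. This is certainly so if the path is $c-u-e$.

Conversely, suppose all these nodes are close to $u$. If $c$ were two hops from $u$, it would not be a leaf, by Assumption 3. It would then have a neighbor three hops from $u$. That neighbor is observed, by Assumption 2, and so belongs to $N[c]$, a contradiction. Hence $c$ is a neighbor of $u$, and by symmetry so is $e$. ∎

*Remark 2:* The test in [1] asks that $b,c,e,f$ form a clique for all observed neighbors $b$ of $c$ and $f$ of $e$. This is equivalent to (5): the edges $b-c$ and $e-f$ are links, and every observed node has an observed neighbor by Assumptions 2 and 3.

---

**Algorithm 3** Latent Node Insertion

**Input:** $\mathcal T_m$ and the output of Algorithm 2. **Output:** the reconstructed topology.

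1. Form an auxiliary graph joining all $c,e$ that lie in different components and satisfy (5).
2. For each component of the auxiliary graph with more than one node, add to the output of Algorithm 2 a new node adjacent to all its members.

---

*Theorem 4.4 (Exact Recovery):* For an RLDS satisfying Assumptions 1–3 and the no-cancellation assumption, Algorithms 1–3 recover $\mathcal T$ from $\Phi_{oo}$, up to the names of the latent nodes.

*Proof:* By Theorem 4.1, step 1 of Algorithm 2 keeps exactly the edges between observed non-leaves. In particular, no leaf is marked.

Consider an observed non-leaf $v$. If it has a latent neighbor, its other neighbors are observed non-leaves by Assumptions 2 and 3, so $v$ is marked. If it has none, it is marked unless all its neighbors are leaves. In that case $\mathcal T$ is a star and has no latent nodes. Hence Theorem 4.2 applies to every unmarked node, and step 2 adds all leaf edges and no false edge. So Algorithm 2 returns $\overline{\mathcal T}$.

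Each latent node has at least two neighbors, which are observed and lie in different components of $\overline{\mathcal T}$. Distinct latent nodes share no neighbor. By Theorem 4.3, the components used in step 2 of Algorithm 3 are therefore exactly the neighbor sets of the latent nodes. ∎

*Remark 3:* In [1], the phase test is applied only when $a$ is unmarked and $v$ is marked. The proof shows that this gives the same output unless $\mathcal T$ is a star, where no node is marked. Our version covers stars as well. Algorithm 3 performs the insertion and merging steps of [1] at once.

## V. RESULTS ON AN EXAMPLE

Consider the chain $1-2-\cdots-7$ with node $4$ latent, a topology also used as an example in [7]. Give every edge unit weight and every input the same spectrum $\phi$. With the observed nodes ordered $1,2,3,5,6,7$, formula (3) gives

$$\lim_{\omega\to0}6\,\phi K=\begin{bmatrix}12&-18&6&0&0&0\\-18&35&-20&4&-1&0\\6&-20&20&-10&4&0\\0&4&-10&20&-20&6\\0&-1&4&-20&35&-18\\0&0&0&6&-18&12\end{bmatrix}.$$

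By Theorem 3.1, the zero entries vanish at every frequency. Thus $\mathcal T_m$ is the union of the cliques $\{1,2,3\}$, $\{2,3,5,6\}$ and $\{5,6,7\}$.

The separating pairs are $\{2,3\}$ and $\{5,6\}$. The negative off-diagonal entries of the first and last rows give the leaf edges $1-2$ and $6-7$. Only the pair $3,5$ satisfies (5), so the latent node is inserted between them.

## VI. CONCLUSION

The recovery guarantee of [1] follows from the entrywise formula (3) and the uniqueness of paths in a tree. The formula shows that latent nodes neither create nor destroy separations between observed nodes, and that they leave the rows of the leaves unchanged. The four hop spacing is needed only in Theorem 4.3. Three hops suffice for every earlier step.
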